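# Short Convergence Proofs for Lifted Proximal Operator Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the convergence theorems of Li, Fang, and Lin for the lifted proximal operator machine (LPOM). The principal one is an $O(k^{-2})$ bound for the accelerated method that updates the weights. This method commutes with translations, so a minimizer may be placed at the origin. An iteration then shrinks the position and the momentum and takes a step that cannot increase their energy. Given the usual one-step inequality, which we also prove, the energy recursion takes *one line*. The theorem follows in full generality, with $4/(k+1)^2$ in place of $4/k^2$. The two theorems on updating the activations are proved *without computing the Jacobian of the iteration*, and they extend to non-differentiable activation functions.

## Introduction

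Lifted methods train a feed-forward neural network by treating the activations as variables and penalizing violations of the forward pass. In LPOM (Li, Fang, and Lin 2019), the penalty makes the objective convex in each weight matrix and in each activation matrix. Training alternates between these blocks, and its guarantees concern the inner iterations that solve the block subproblems.

Li, Fang, and Lin proved four theorems. We keep the numbering of their arXiv version, to which all our comparisons refer. Theorem 1, block multi-convexity, follows almost directly from the definition of the penalty. Theorems 2 and 3 give linear convergence of the activation updates. Theorem 4 gives the accelerated rate of the weight update. It has the widest scope and the longest proof, and we treat it as the main theorem.

Our contributions are the following.

- We prove Theorem 4 by a scaling argument. It needs neither the subgradients and inner-product expansions of the original proof, nor the auxiliary sequence and weighted potential of the shortest proofs of acceleration that we know. The linear map may be singular, and the non-smooth term may be any proper convex function.
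- We prove Theorems 2 and 3 by multiplying Lipschitz constants. This covers ReLU, which the original proofs exclude. It also improves the contraction factor in Theorem 2, in some cases by the width of the layer.
- We show that the constant $4$ in Theorem 4 and our threshold in Theorem 2 cannot be improved.

Theorem 1 is included with its original argument, and we claim no simplification of it.

## Related Work

Gu, Askari, and El Ghaoui (2018) obtained a closely related biconvex penalty from the Fenchel–Young inequality. Wang et al. (2025) placed such models and their Bregman variants in a common framework. Bounding the Lipschitz constant of a layered map by a product of operator norms is standard; see, e.g., Combettes and Pesquet (2019). Our proofs of Theorems 2 and 3 apply this device to the LPOM iterations.

The weight update is the accelerated method of Nesterov (1983) and Beck and Teboulle (2009), with the Euclidean norm replaced by a seminorm. For an objective $F$ with minimizer $x^*$, Beck and Teboulle applied a one-step inequality at both $x_k$ and $x^*$, combined the results, and completed a square. Li, Fang, and Lin (2019) followed the same route. The energy $E_k$ used below, the recursion $E_{k+1}\le\theta_kE_k$, and the telescoping of $\prod_k\theta_k$ are theirs. We change how the recursion is proved.

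Tseng (2008) and Chambolle and Dossal (2015) compared the new iterate with a single convex combination of $x_k$ and $x^*$. This gives the shortest earlier proof that we know; Bauschke and Moursi (2026, Section 2 and Appendix A) give a recent account. With parameters satisfying $t_k^2-t_k=t_{k-1}^2$, one introduces a sequence $v_k$ and verifies that it has the two representations

$$v_k=t_ky_k-(t_k-1)x_k,\qquad v_{k+1}=t_kx_{k+1}-(t_k-1)x_k, \tag{1}$$

where $y_k$ is the extrapolated point. One then rescales the one-step inequality and rewrites it through (1) to show that

$$t_{k-1}^2\big(F(x_k)-F(x^*)\big)+\frac{L_\varphi}{2}\|v_k-x^*\|^2 \tag{2}$$

does not increase, where $L_\varphi$ is the smoothness constant. We borrow the one-step inequality and the comparison point from this line of work. Our estimate of the parameters through increments of reciprocals is in the manner of Nesterov (2004, Lemma 2.2.4).

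Doikov and Nesterov (2020) explained acceleration by contracting the objective toward the current iterate; see also Gasnikov et al. (2026, Section 4.5). That approach retains the auxiliary sequence and uses a new objective at every step. Muehlebach and Jordan (2019) split Nesterov's iteration into a contraction step and a conservative step. Our argument has a similar interpretation, with a contraction centered at the minimizer.

## Lifted Proximal Operator Machine

We first recall the model. Let $X^1$ be the data, $L$ the labels, $\ell$ the loss, and $\phi$ a non-decreasing activation function. Scalar functions act on matrices entry by entry. Put

$$f(x)=\int_0^x(\phi^{-1}(s)-s)\,ds,\qquad g(y)=\int_0^y(\phi(s)-s)\,ds.$$

Here $\phi^{-1}$ is the generalized inverse and, as in the original model, $f$ is understood to take values in $\mathbb R\cup\{+\infty\}$. For matrices $X$ and $Y$, let $P(X,Y)$ be the sum of $f(x)+g(y)+\frac12(x-y)^2$ over corresponding entries $x$ and $y$. Given $\mu_i>0$, LPOM minimizes

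$$\ell(X^n,L)+\sum_{i=2}^n\mu_i\,P(X^i,W^{i-1}X^{i-1}) \tag{3}$$

over the weights $\{W^i\}_{i=1}^{n-1}$ and the activations $\{X^i\}_{i=2}^n$.

**Theorem 1.** *If $\ell(\cdot,L)$ is convex and $\phi$ is non-decreasing, then (3) is convex in each $X^i$ and in each $W^i$ separately.*

*Proof.* The scalar penalty equals $\int_0^x\phi^{-1}+\int_0^y\phi-xy$. Primitives of non-decreasing functions are convex, so $P$ is convex in each argument. Any one block enters at most one argument of each penalty in (3), and it does so linearly. $\square$

## Solving LPOM

We now describe the inner iterations and state their convergence theorems. The matrix norms $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ are the Frobenius norm, the spectral norm, and the maximal absolute column and row sums. We write $|W|$ for the entrywise absolute value of $W$.

### Updating $\{X^i\}_{i=2}^n$

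For $2\le i\le n-1$, let $\kappa=\mu_{i+1}/\mu_i$. With the other blocks held fixed, LPOM iterates

$$X^{i,t+1}=\phi\Big(W^{i-1}X^{i-1}-\kappa\,(W^i)^T\big(\phi(W^iX^{i,t})-X^{i+1}\big)\Big). \tag{4}$$

**Theorem 2.** *Let $\phi$ be $\gamma$-Lipschitz, as is the case when $|\phi'|\le\gamma$. Then*

$$\rho_0:=\kappa\gamma^2\|W^i\|_2^2\;\le\;\rho:=\kappa\gamma^2\sqrt{\big\||W^i|^T|W^i|\big\|_1\,\big\||W^i|^T|W^i|\big\|_\infty}.$$

*If $\rho_0<1$, and in particular if $\rho<1$, then (4) converges linearly, with factor $\rho_0$, to its unique fixed point.*

For the output layer, with gradients taken in the first argument of $\ell$, the iteration is

$$X^{n,t+1}=\phi\Big(W^{n-1}X^{n-1}-\frac1{\mu_n}\nabla\ell(X^{n,t},L)\Big). \tag{5}$$

**Theorem 3.** *Let $\phi$ be $\gamma$-Lipschitz. Let $\ell(\cdot,L)$ be twice differentiable, with Hessian $H$ satisfying $\big\||H|\big\|_1\le\eta$ everywhere. If $\tau:=\gamma\eta/\mu_n<1$, then (5) converges linearly, with factor $\tau$, to its unique fixed point.*

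Both theorems are proved in the Supplementary Material below.

### Updating $\{W^i\}_{i=1}^{n-1}$

The weight subproblem is an instance of

$$\min_x\;F(x):=\varphi(Ax)+h(x). \tag{6}$$

Here $A$ is any linear map between Euclidean spaces, $\varphi$ is convex with an $L_\varphi$-Lipschitz gradient, and $h$ is proper and convex, possibly taking the value $+\infty$. The method of Li, Fang, and Lin starts from arbitrary $x_0,x_1$ and from $\theta_0=0$. For $k\ge1$ it determines $\theta_k$, $y_k$, and $x_{k+1}$ by

$$1-\theta_k=\sqrt{\theta_k}\,(1-\theta_{k-1}), \tag{7}$$

$$y_k=\theta_kx_k+\sqrt{\theta_k}\,(x_k-\theta_{k-1}x_{k-1}), \tag{8}$$

$$x_{k+1}\in\operatorname*{argmin}_x\;\langle\nabla\varphi(Ay_k),A(x-y_k)\rangle+\frac{L_\varphi}2\|A(x-y_k)\|^2+h(x). \tag{9}$$

Equation (7) has exactly one solution, and it lies in $(0,1)$. As in the original theorem, the minimum in (9) is assumed to be attained. Any minimizer may be chosen.

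**Theorem 4.** *Let $x^*$ be any minimizer of (6), and put*

$$z_k=A\big[\theta_{k-1}x_{k-1}-x_k+(1-\theta_{k-1})x^*\big],\qquad E_k=F(x_k)-F(x^*)+\frac{L_\varphi}2\|z_k\|^2.$$

*Then for every $k\ge1$,*

$$E_k\le(1-\theta_{k-1})^2E_1\le\frac4{(k+1)^2}E_1\le\frac4{k^2}E_1.$$

The complete proof is in the Supplementary Material. Its idea is to read (8) as a position multiplied by $\theta_k$ plus a momentum multiplied by $\sqrt{\theta_k}$. Suppose that $x^*=0$ and $F(0)=0$. The first scaling multiplies the convex function $F$ by at most $\theta_k$, and the second multiplies the quadratic term by exactly $\theta_k$. Step (9) cannot increase the sum of the two.

To recover the weight update for a non-decreasing $\beta$-Lipschitz $\phi$, take

$$A(W)=WX^i,\qquad \varphi(Z)=\sum_{r,c}\int_0^{Z_{rc}}\phi(s)\,ds,\qquad h(W)=-\langle X^{i+1},WX^i\rangle,\qquad L_\varphi=\beta.$$

At the extrapolated point $Y$, one solution of (9) is $Y-\beta^{-1}\big(\phi(YX^i)-X^{i+1}\big)(X^i)^\dagger$, where $\dagger$ denotes the pseudo-inverse.

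## Comparisons

### Comparison with the Original Proofs

The original proofs of Theorems 2 and 3 compute a four-index Jacobian, bound it in two norms, and interpolate between them. Ours omit all three steps and never differentiate $\phi$. The resulting factor can also be much smaller: if $W^i$ is a multiple of a $d\times d$ Hadamard matrix, then $\rho=d\rho_0$. The threshold $\rho_0<1$ is exact for $\phi(x)=x$ and $\gamma=1$, since (4) is then an affine iteration whose linear part has spectral radius $\rho_0$.

The original proof of Theorem 4 uses a subgradient inclusion, a weighted sum of two inequalities, a completion of squares, and an induction that solves a quadratic inequality. None of these appears in ours.

Nothing is lost in the bound. Take $\varphi=h=0$, $A=I$, $L_\varphi=1$, and $x^*\ne x_1$. Then $x_k=x_1$ for all $k\ge1$, so $E_k=(1-\theta_{k-1})^2E_1$ exactly. Since $\theta_k\to1$, the increments in (14) below tend to $1/2$. Hence $k^2E_k/E_1\to4$.

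### Comparison with Other Proofs of Acceleration

The argument based on (1) and (2) can be adapted to the seminorm $\|A\,\cdot\|$, so it is the natural benchmark for Theorem 4. Our proof uses the same analytic inequalities. The saving lies in the algebra that joins them, and it is smaller than the saving over the original proof.

The benchmark has to introduce $v_k$, reconcile the two representations (1), rescale by $t_k^2$, and rewrite both squared distances. To reach Theorem 4 it must also identify (2) with a multiple of $E_k$. We replace these steps by the observation that the coefficients in (8) sum to one, which allows the origin to be moved to $x^*$. The two distances in the one-step inequality are then, by definition, the new momentum and the scaled old momentum.

## Conclusions

We have reproved the convergence theorems for LPOM at full strength, with slightly stronger conclusions. The activation updates converge because they are compositions of Lipschitz maps whose constants have product less than one. The weight update converges at the accelerated rate because, seen from a minimizer, each iteration scales down an energy. Like the original theorems, these results concern the block subproblems and do not assert convergence of the outer training loop.

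## Supplementary Material

### Proof of Theorem 2

Write $W=W^i$, and let $T$ be the map iterated in (4). Applied entrywise, $\phi$ is $\gamma$-Lipschitz in the Frobenius norm. Therefore

$$\|T(X)-T(Y)\|_F\le\kappa\gamma\|W\|_2\,\|\phi(WX)-\phi(WY)\|_F\le\rho_0\|X-Y\|_F.$$

If $\rho_0<1$, Banach's contraction principle gives a unique fixed point $\bar X$, and $\|X^{i,t}-\bar X\|_F\le\rho_0^t\|X^{i,0}-\bar X\|_F$.

It remains to compare the constants. A symmetric matrix $S$ has an eigenvector $v$ whose eigenvalue has modulus $\|S\|_2$. Then $\|S\|_2\|v\|_1=\|Sv\|_1\le\|S\|_1\|v\|_1$, so

$$\|S\|_2\le\|S\|_1=\|S\|_\infty. \tag{10}$$

Consequently

$$\|W\|_2^2=\|W^TW\|_2\le\|W^TW\|_1\le\big\||W|^T|W|\big\|_1=\big\||W|^T|W|\big\|_\infty,$$

which gives $\rho_0\le\rho$. $\square$

### Proof of Theorem 3

The Hessian is symmetric, so (10) gives $\|H\|_2\le\eta$. By the mean value inequality, $\nabla\ell(\cdot,L)$ is $\eta$-Lipschitz in the Frobenius norm. The map iterated in (5) therefore has Lipschitz constant at most $\gamma\eta/\mu_n=\tau<1$, and the contraction principle applies. $\square$

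### Proof of Theorem 4

Write $q(x)=\frac{L_\varphi}2\|Ax\|^2$. We may assume $F(x_1)<\infty$, since otherwise there is nothing to prove.

**One step.** We first show that, whenever $F(u)<\infty$,

$$F(x_{k+1})+q(x_{k+1}-u)\le F(u)+q(y_k-u). \tag{11}$$

By (9), the point $x_{k+1}$ minimizes

$$M(x)=\varphi(Ay_k)+\langle\nabla\varphi(Ay_k),A(x-y_k)\rangle+q(x-y_k)+h(x).$$

A convex function with an $L_\varphi$-Lipschitz gradient satisfies

$$0\le\varphi(a+b)-\varphi(a)-\langle\nabla\varphi(a),b\rangle=\int_0^1\langle\nabla\varphi(a+sb)-\nabla\varphi(a),b\rangle\,ds\le\frac{L_\varphi}2\|b\|^2.$$

With $a=Ay_k$ and $b=A(x-y_k)$, this gives

$$F(x)\le M(x)\le F(x)+q(x-y_k). \tag{12}$$

The function $G(x)=M(x)-q(x-x_{k+1})$ is $h$ plus an affine function, so it is convex. Let $d=u-x_{k+1}$ and $0<s<1$. Minimality of $x_{k+1}$ and convexity of $G$ give, respectively, the two inequalities

$$M(x_{k+1})-s^2q(d)\le G(x_{k+1}+sd)\le(1-s)M(x_{k+1})+s\big(M(u)-q(d)\big).$$

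Hence $M(x_{k+1})+(1-s)q(d)\le M(u)$. Letting $s\to0$ and applying (12) proves (11).

**Scaling.** By (7), the coefficients of $x_k$ and $x_{k-1}$ in (8) sum to one. The points $x_k-x^*$ and $y_k-x^*$ are therefore iterates of the same method for the functions $\varphi(\cdot+Ax^*)$ and $h(\cdot+x^*)-F(x^*)$. This translation leaves $z_k$ and $E_k$ unchanged. So we may assume that $x^*=0$ and $F(0)=0$.

Now $E_k=F(x_k)+q(p_k)$, where $p_k=x_k-\theta_{k-1}x_{k-1}$, and (8) reads $y_k=\theta_kx_k+\sqrt{\theta_k}\,p_k$. Inequality (11) at $u=\theta_kx_k$, followed by convexity of $F$, yields

$$E_{k+1}\le F(\theta_kx_k)+q\big(\sqrt{\theta_k}\,p_k\big)\le\theta_kF(x_k)+\theta_kq(p_k)=\theta_kE_k. \tag{13}$$

**The rate.** By (7), $\theta_k=(1-\theta_k)^2/(1-\theta_{k-1})^2$. Since $\theta_0=0$, (13) telescopes to $E_k\le(1-\theta_{k-1})^2E_1$. Again by (7),

$$\frac1{1-\theta_k}-\frac1{1-\theta_{k-1}}=\frac{1-\sqrt{\theta_k}}{1-\theta_k}=\frac1{1+\sqrt{\theta_k}}\ge\frac12. \tag{14}$$

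Summing gives $1/(1-\theta_{k-1})\ge(k+1)/2$. As $E_1\ge0$, the theorem follows. $\square$
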